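# Learning the set covering machine at the optimal margin-sparsity trade-off in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** A set covering machine is a conjunction of balls centered on training examples. We ask which function of its sparsity and margins determines the best achievable risk, and whether that risk can be reached efficiently. For balls in a Hilbert space, we define an explicit function $\Phi$ that pays for each ball either through the compression set or through its margin. We give a randomized polynomial-time algorithm whose risk on $m$ examples is, with high probability, $O((1+r+\Phi+\ln(1/\delta))/m)$ for the best machine on the training set. Here $r$ counts margin errors, and a positive example is charged once for each ball that fails on it. The algorithm returns a majority vote and a computable risk bound. For relative margins at most $1/20$ and unrestricted dimension, no algorithm can improve on $(r+\Phi)/m$ by more than a constant factor. The same method learns noise-free conjunctions of $k$ features with optimal PAC sample complexity in polynomial time, for every feature class whose patterns on a sample can be listed in polynomial time.

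**Keywords** Set covering machine · Sample compression · Margin-sparsity trade-off · Bound minimization · Minimax risk

## 1 Introduction

The set covering machine (SCM) of Marchand and Shawe-Taylor (2002) builds a short conjunction of data-dependent balls. Laviolette et al. (2010) asked whether a learner gains by optimizing sparsity and margin together. They derived risk bounds that involve both quantities and used them for model selection.

Two gaps remain in this approach. The first is statistical. These bounds charge about $\ln(m/k)$ for each of the $k$ centers, however large the margins are, and they do not show what the best trade-off is. The second is computational. Minimizing the bounds is at least as hard as minimum set cover. The greedy heuristic may use $k\ln m$ balls where $k$ suffice, so its guarantee is of order $k\ln^2(m)/m$. This loss goes back to Haussler (1988) and Blumer et al. (1989). We therefore ask: *which function of margin and sparsity is optimal, and can an efficient learner attain it?*

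We answer both parts up to absolute constants. Give a ball of relative margin $\gamma_j$ the weight $d_j=\lceil\gamma_j^{-2}\rceil$. The function is

$$\Phi\stackrel{\rm def}{=}\min_{J\subseteq\{1,\dots,k\}}\Bigg[\,|J|\ln\frac{em}{|J|}+\sum_{j\notin J}d_j\ln\frac{e\sum_{i\notin J}d_i}{d_j}\Bigg],\tag{1}$$

where the first term is zero if $J$ is empty. The balls in $J$ are paid for through the compression set, and the others through their margins alone. Theorem 2 gives a polynomial-time learner that, in a Hilbert space, competes with the machine minimizing $\Phi$ plus its error count. Theorem 3 gives the matching lower bound for every list of margins in $(0,1/20]$, when the dimension is unrestricted. The learner does not solve set cover. It returns the majority of seven thresholded multiple covers.

The method also closes the gap left by the greedy algorithm for data-independent features (Corollary 1). The closest earlier results are the following.

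- Hanneke (2016) attains the optimal PAC sample complexity from consistent hypotheses, which are NP-hard to find for short conjunctions.
- Winnow (Littlestone 1988, 1989) is efficient and optimal on the Boolean cube. Its bound depends on the number of features instead of the VC dimension.
- Optimal boosting (Larsen and Ritzert 2022) is efficient. Its edge here is of order $1/k$, so its bound is quadratic in $k$.
- For $k$ half-spaces with margin $\gamma$, Attias and Kontorovich (2024) bound the fat-shattering dimension by $O(\gamma^{-2}k\ln k)$. Gottlieb et al. (2018) give a greedy learner that uses $O(k\ln m)$ half-spaces and time $m^{\tilde O(\gamma^{-2})}$.

### 1.1 Organization

Section 2 proves a generic risk bound. Section 3 presents the covering algorithm and treats data-independent features. Section 4 adapts the bound to balls, and Sect. 5 gives the resulting learner. Section 6 proves the lower bound. Sections 7 and 8 discuss the results.

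## 2 A generic risk bound for seven voters

Examples $z=(x,y)\in\mathcal X\times\{0,1\}$ are drawn independently from a distribution $D$. The training set $S$ has $m$ examples. We write $R_Q(f)=\Pr_{(x,y)\sim Q}(f(x)\ne y)$ and $R=R_D$. The letters $C,c$ denote positive absolute constants that may change from line to line. We make the customary measurability assumptions.

A *soft function* takes values in $\{0,1,*\}$, where $*$ means that the input lies within the margin. A soft function $h$ *fits* $(x,y)$ if $h(x)=y$. A function *extends* $h$ on a set if it equals $h$ at all points of that set where $h\neq *$.

**Definition 1** A *voter* is a soft function $g$ together with a Boolean extension $\bar g$. A family $\mathcal G$ of voters has *capacity* $W\ge1$ if, for every distribution $Q$ and every $n\ge1$,

$$\mathop{\mathbf E}_{z_1,\dots,z_n\sim Q}\ \sup_{g\in\mathcal G}\Big[R_Q(\bar g)-\frac1n\,\#\{l:g(x_l)\ne y_l\}\Big]\le\Big(\frac Wn\Big)^{2/5}.$$

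We consider learning rules that receive a list $T$ of examples, a *pool* $(x_i)_{i\in I}$ of unlabeled inputs with $I\subseteq\{1,\dots,m\}$, and random coins. A rule marks some indices of $I$ as *used*, and then returns a voter or fails.

**Definition 2** A rule is *$(W,K)$-stable*, for an integer $K\geq1$, if the following hold.

1. It uses at most $K$ indices. For fixed $T$ and coins, deleting unused indices from the pool does not change the outcome.
2. For each pool, the voters it can return lie in a family of capacity $W$.
3. A returned voter fits all but at most $W$ examples of $T$.

**Theorem 1** *Split $S$ into seven disjoint blocks of $\lfloor m/7\rfloor$ examples. Run a $(W,K)$-stable rule on each block, with independent coins and with all $m$ inputs as the pool. With probability at least $1-\delta$, either some run fails or the majority of $\bar g_1,\dots,\bar g_7$ has risk at most*

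$$C\,\frac{W+K+\ln(1/\delta)}{m}.$$

A used index thus costs a constant instead of $\ln(m/K)$. This saving will pay for the extra balls that a greedy algorithm selects.

We first treat a fixed pool. The level-set argument below is due to Aden-Ali et al. (2024), and Høgsgaard et al. (2024) applied it to boosting. Rawal and Zhivotovskiy (2026) used moments to obtain a high-probability bound for three consistent classifiers from a VC class.

**Lemma 1** *Suppose that a randomized rule, given $N$ independent examples, either fails or returns a voter that fits all but $W$ of them and lies in a fixed family of capacity $W$. Let $\mathcal E$ be the set of all examples that $\bar g$ misclassifies, with $\mathcal E=\emptyset$ on failure. Put $p(z_1,\dots,z_n)=\Pr(z_1,\dots,z_n\in\mathcal E)$. Then, for all $n\geq 1$,*

$$\mathop{\mathbf E}_{z_1,\dots,z_n\sim D}\,p(z_1,\dots,z_n)^4\le\big(C(W+n)/N\big)^n .$$

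*Proof* Fix a set $E$ of examples of mass $\mu>0$, let $Q=D(\cdot\mid E)$, and let $t>0$. We claim that, with probability at least $1-2e^{-t}$,

$$Q(\mathcal E)\le4\Big(\frac{W+t}{N\mu}\Big)^{2/5}.\tag{2}$$

This is trivial if $N\mu\le8(W+t)$. Otherwise, by Chernoff's inequality, the number $N_E$ of training examples in $E$ is at least $N\mu/2$, except with probability $e^{-t}$. Given $N_E$, these examples are independent draws from $Q$. By Definition 1 and McDiarmid's inequality, except with probability $e^{-t}$,

$$Q(\mathcal E)\le \frac W{N_E}+\Big(\frac W{N_E}\Big)^{2/5}+\sqrt{\frac t{2N_E}}\le3\Big(\frac{W+t}{N_E}\Big)^{2/5}.$$

This proves (2).

Next let $A$ be an event of probability $a>0$, and put $q(z)=\Pr(z\in\mathcal E\mid A)$. For $\theta\in(0,1]$, apply (2) to $E=\{z:q(z)\ge\theta\}$ with $t=\ln(4/(a\theta))$. We have $\mathbf E[Q(\mathcal E)\mid A]\ge\theta$, while (2) fails with conditional probability at most $\theta/2$. The right side of (2) is therefore at least $\theta/2$, which gives

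$$D(q\ge\theta)\le(8/\theta)^{5/2}\,\frac{W+\ln(4/(a\theta))}{N}.$$

Integrating against $3\theta^2\,d\theta$ yields $\mathbf E_z\, q(z)^3\le C(W+\ln(1/a))/N$.

Now take $A=\{z_1,\dots,z_l\in\mathcal E\}$, so that $a=p(z_1,\dots,z_l)$. Since $a^{1/n}\ln(1/a)\le n$, every $s\in[3,4]$ satisfies

$$\mathbf E_z\,p(z_1,\dots,z_l,z)^s\le a^s\,\mathbf E_z\, q(z)^3\le\frac{C(W+n)}N\;p(z_1,\dots,z_l)^{s-1/n}.$$

The resulting inequality also holds when $a=0$. Apply it $n$ times, starting from $s=4$. □

*Proof of Theorem 1* We use the block argument of Bousquet et al. (2020). Let $N=\lfloor m/7\rfloor$. We may assume $N\ge14K$, since otherwise the bound is trivial. In each block, fix $14K$ disjoint groups of $\lfloor N/(14K)\rfloor$ indices. A *selection* chooses $7K$ groups in every block. There are at most $2^{98K}$ selections.

Fix a selection, delete its indices from the pool, and condition on all unselected examples. The seven runs are now independent. Each satisfies the hypothesis of Lemma 1 with respect to the selected examples of its block, of which there are at least $N/4$. For any four runs, independence and the arithmetic-geometric mean inequality give

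$$\mathbf E\,D\Big(\bigcap_j\mathcal E_j\Big)^n=\mathbf E\prod_jp_j(z_1,\dots,z_n)\le\big(C(W+n)/m\big)^n.$$

Take $n=\lceil\ln(35\cdot2^{98K}/\delta)\rceil$. By Markov's inequality, with probability at least $1-\delta$, the common error set has mass at most $eC(W+n)/m$ for all selections and all $\binom74=35$ quadruples. The majority errs only where four voters err.

Finally, the actual runs use at most $7K$ indices in total, so some selection avoids them all. By stability, the runs for that selection coincide with the actual runs. □

## 3 A soft greedy algorithm for the set covering machine

A *feature* is a soft function $h$ with a Boolean extension $\bar h$ and a number $\mathrm{cost}(h)\ge1$. A conjunction of soft functions is $0$ if one of them is $0$, is $1$ if all are $1$, and is $*$ otherwise. A feature *covers* a negative example $(x,0)$ if $h(x)=0$.

Fix an integer *budget* $V$ with $1\le V\le m$, and put $L=\lceil\ln(e+m/V)\rceil$.

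### 3.1 The algorithm

Given a block $T$, let $\mathrm{pen}(h)$ be the number of positive examples of $T$ that $h$ does not fit. The *price* of $h$ is $\mathrm{cost}(h)+\mathrm{pen}(h)$. Each negative example also has a *slack*, which is an item of price 1 that covers only that example.

The algorithm keeps a weight $u_i$, initially 1, on each negative example, as in the greedy covering method of Young (1995). Let $U=\sum_iu_i$. The *gain* of an item is the total weight that it covers. An item is *acceptable* if

$$\text{gain}\ \ge\ \text{price}\cdot U/V.$$

While $U>V\,16^{-L}$, the algorithm scans the slacks and then a list of candidate features. It takes the first acceptable item and halves the weights that this item covers. If no item is acceptable, it fails.

Let $h_1,h_2,\dots$ be the features taken, with repetitions. The returned voter is

$$\bar g(x)=0\iff\#\{j:\bar h_j(x)=0\}\ge2L,\qquad g(x)=\begin{cases}0&\text{if }\#\{j:h_j(x)=0\}\ge3L,\\1&\text{if }\#\{j:h_j(x)\ne1\}\le L,\\ *&\text{otherwise.}\end{cases}\tag{3}$$

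The complete learner, which we call SCM-7, tries the budgets $V=1,2,4,\ldots\le m$ on the seven blocks. At the first budget for which no run fails, it returns the majority vote and the number $\hat V=V$. If there is no such budget, it returns a constant classifier and $\hat V=m$.

**Lemma 2**

(i) *The items taken in a run have total price at most $9VL$.*

(ii) *A returned voter fits all but at most $19V$ examples of $T$.*

(iii) *Suppose that features $h_1,\dots,h_k$ leave $r_0$ negative examples of $T$ uncovered. Let $p_j>0$ and $\kappa\ge1$ satisfy $r_0+\sum_jp_j\le V/\kappa$. Then, at every step, either a slack is acceptable or some $h_j$ has gain at least $\kappa p_jU/V$.*

*Proof* (i) Taking an item of price $\pi$ multiplies $U$ by at most $e^{-\pi/(2V)}$. Initially $U\le Ve^L$. The total price before the last item is therefore at most $2VL(1+\ln16)<8VL$. An acceptable item has price at most $V$.

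(ii) At the end, at most $V$ negative examples have been halved fewer than $4L$ times. By (i), at most $9V$ have been halved more than $L$ times by their slacks. All other negative examples are fitted. Also by (i), at most $9V$ positive examples contribute to more than $L$ penalties.

(iii) Otherwise, summing the gains of the $h_j$ and of the $r_0$ slacks gives $U<(\kappa\sum_jp_j+r_0)U/V\le U$. □

### 3.2 The capacity of the voters

A voter may cost about $L$ times the budget. The next lemma shows that this factor does not enter its capacity. The proof samples from the vote, as in Schapire et al. (1998).

For a feature $h$ and a label $y$, define $h^y(x)$ to be $y$ if $h(x)=y$, to be $1-y$ if $\bar h(x)=1-y$, and to be $*$ otherwise. If $h$ is Boolean, then $h^y=h$.

**Lemma 3** *Fix a set of features and numbers $A\geq 1$ and $W\ge V$. Suppose that, for any $n$ inputs and each label $y$, some set of at most $(e+n/W)^{AW}$ Boolean vectors contains an extension of every conjunction $\bigwedge_jh_j^y$ with $\sum_j\mathrm{cost}(h_j)\le144V$. Then the voters (3) of total cost at most $9VL$ have capacity $C_AW$, where $C_A$ depends only on $A$.*

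*Proof* Introduce a second sample $z'_1,\dots,z'_n$. The expectation in Definition 1 is at most

$$\mathbf E\sup_g\frac1n\sum_l\big[I(\bar g\text{ errs on }z'_l)-I(g\text{ does not fit }z_l)\big].\tag{4}$$

Let $\mathcal B_y$ be the set given by the hypothesis for the set of all $2n$ inputs.

Given a voter, keep each of its features independently with probability $1-2^{-1/L}\le1/L$. If the kept features cost more than $144V$, discard them all. This happens with probability at most $1/16$. Choose in $\mathcal B_y$ an extension of the conjunction of the remaining $h_j^y$, and let $F_y(x)$ be the probability that this extension is $0$ at $x$. Then $1-F_y$ lies in the convex hull of $\mathcal B_y$.

The probability that the sampling misses $s$ given features is $2^{-s/L}$. From (3) we obtain the following bounds.

| Example | If $g$ fits it | If $\bar g$ errs on it |
|---|---|---|
| $(x,0)$ | $F_0(x)\ge13/16$ | $F_0(x)\le3/4$ |
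| $(x,1)$ | $F_1(x)\le1/2$ | $F_1(x)\ge11/16$ |

Hence there are fixed 16-Lipschitz functions $\varphi_0,\varphi_1$ such that each of the $2n$ examples satisfies

$$I(\bar g\text{ errs on }(x,y))\le\varphi_y(F_y(x))\le I(g\text{ does not fit }(x,y)).$$

Substitute this into (4) and treat the two labels separately. The sets $\mathcal B_y$ do not change when $z_l$ and $z'_l$ are exchanged, so we may insert independent random signs. This bounds (4) by four Rademacher averages.

By the contraction lemma and Massart's lemma (Shalev-Shwartz and Ben-David 2014, Chap. 26), each average is at most $16\sqrt{2\ln|\mathcal B_y|/n}$. So (4) is at most $64\sqrt{2AW\ln(e+2n/W)/n}$. For $n\ge W$, this is at most $(C_AW/n)^{2/5}$. For $n<W$, the claim is trivial. □

We will count with the following inequality, valid for all $s\ge0$ and $W>0$:

$$\sum_{i\le s}\binom ni\le e^W(e+n/W)^s.\tag{5}$$

It follows from $x^s\sum_{i\le s}\binom ni\le(1+x)^n$ with $x=1/(e+n/W)$.

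### 3.3 Data-independent features

**Corollary 1** *Let $H$ be a class of Boolean features. Suppose that one can list, in polynomial time, a member of $H$ for each pattern that $H$ induces on a given sample. Let $v\ge1$ be the VC dimension of the conjunctions of at most $k$ members of $H$, and suppose that such a conjunction labels the data. Then SCM-7, with these lists as candidates and with unit costs, runs in polynomial time. With probability at least $1-\delta$, its risk is at most $C(v+\ln(1/\delta))/m$.*

*Proof* Write the target with the fewest possible features. Each of them is then the only one to vanish at some input, and the subconjunctions shatter these inputs. So the target has at most $k_0=\min(k,v)$ features. We may assume $2k_0\le m$. Lemma 2(iii), with $p_j=\kappa=1$, gives $\hat V\le2k_0$.

For $V\le2k_0$, a conjunction of cost at most $144V$ is a conjunction of 288 members of a class of VC dimension $v$. By Sauer's lemma and (5), Lemma 3 applies with $W=2v$. The rule uses no pool, so it is $(Cv,1)$-stable. Apply Theorem 1 to each such $V$, with $\delta/(2k_0)$ in place of $\delta$. □

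The learner needs neither $k$ nor $v$. For every nontrivial class, its sample complexity matches the lower bounds of Blumer et al. (1989) and Ehrenfeucht et al. (1989). Examples include explicitly given finite feature sets and intersections of $k$ half-spaces in any fixed dimension.

## 4 Adapting the generic bound to data-dependent balls

### 4.1 The margin-sparsity function

Let $\mathcal X$ be a real Hilbert space. A *soft ball* has a center $o$, a radius $a$, a label $y$ and a *margin* $\gamma\in(0,1]$. Its output is

$$h(x)=\begin{cases}y&\text{if }\|x-o\|\le a\quad(\text{inside}),\\1-y&\text{if }\|x-o\|>(1+\gamma)a\quad(\text{outside}),\\ *&\text{otherwise.}\end{cases}$$

Its *weight* is $d=\lceil\gamma^{-2}\rceil$. Setting $\gamma=0$ gives a *hard ball*, and $\bar h$ is the hard ball of radius $(1+\gamma/2)a$. A negative radius gives a constant function.

This margin needs no a priori distance scale. An interval of radii $[a,b]\subseteq[0,R]$, as used by Laviolette et al. (2010), provides a margin of at least $(b-a)/R$.

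A *machine on $S$* is a conjunction $f$ of $k\le m$ soft balls $h_1,\dots,h_k$ centered at inputs of $S$. Its error count is

$$r_S(f)=\#\{(x,0)\in S:f(x)\ne0\}+\sum_j\#\{(x,1)\in S:h_j(x)\ne1\},$$

where examples are counted with multiplicity. Its complexity $\Phi(f)$ is given by (1).

For a list of weights with sum $d_\Sigma$, write $\Psi=\sum_jd_j\ln(ed_\Sigma/d_j)$. Then $\Psi\ge d_\Sigma$, and $\Psi$ is homogeneous of degree one. It increases with each weight, since its partial derivatives are $1+\ln(d_\Sigma/d_j)$. In particular, removing balls does not increase $\Phi$.

### 4.2 Coding a ball by its margin

The next lemma describes a ball without naming its center. Counting with the perceptron in this way is due to Zhang (2002).

**Lemma 4** *For every finite $Y\subset\mathcal X$ and integer $d\ge1$, there is a list of at most $8d|Y|^2$ seeds with the following properties. Each seed defines a polynomial-time map from multisets of examples to soft balls of weight $7056\,d$. Let $h$ be a soft ball of weight $d$ that no constant extends on $Y$. Then, for some seed, every sequence of examples satisfying the two conditions below has length at most $6464\,d$:*

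- *each example has its input in $Y$ and is fitted by $h$;*
- *no example is fitted by the ball computed from its predecessors.*

*Proof* Reduce the margin of $h$ to $\gamma=d^{-1/2}$. Let $x_0\in Y$ be inside $h$, and let $\ell$ be its distance to the nearest outside point $x_1\in Y$. Then $\ell>\gamma a$. If $a\le\ell/6$, replace $h$ by the ball with center $x_0$ and radius $\ell/3$, which extends $h$ on $Y$. In either case $\ell/6\le a\le\ell/\gamma$. So some $s=2^i\ell$, with $i$ an integer and $-2\le i\le1+\log_2(1/\gamma)$, lies in $[a,2a]$. The seed consists of $x_0$, $x_1$, $i$ and the label.

Move $x_0$ to the origin and rescale so that $s=1$. Now $\|o\|\le a$ and $1/2\le a\le1$. For $w\in\mathcal X\times\mathbb R$, put

$$\phi(x)=(2x,1),\qquad q_w(x)=\|x\|^2-\langle w,\phi(x)\rangle.$$

The vector $w^*=(o,a^2-\|o\|^2)$ has norm at most 1. We have $q_{w^*}\le0$ inside $h$, and $q_{w^*}>\gamma/2$ outside $h$.

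Given a multiset of examples, let $w=\eta\sum\sigma\phi(x)$. Here $\eta=\gamma/808$, and $\sigma$ is $1$ for examples with the label of the seed and $-1$ for the others. Return the ball with that label, with inside $\{q_w\le\gamma/8\}$ and with margin $\gamma/84$.

If $\|w\|\le2$, this ball is empty or has squared radius at most 7. Every $x$ with $q_w(x)>3\gamma/8$ is then outside it. In particular, so is every $x$ with $\|x\|>5$.

Suppose that $\|w-w^*\|\le1$, as holds initially, and consider the next example of the sequence. If it is inside $h$, then $q_w(x)>\gamma/8$ and $\|x\|\le2$. If it is outside $h$, then $q_w(x)\le3\gamma/8$ and $\|x\|\le5$. In both cases,

$$\sigma\langle w^*-w,\phi(x)\rangle\ge\gamma/8,\qquad\|\phi(x)\|^2\le101.$$

Adding the example thus decreases $\|w-w^*\|^2$ by at least $\eta\gamma/4-101\eta^2=\gamma^2/6464$. □

For a given pool, we allow two kinds of features:

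- *centered balls*, which are hard balls with their center in the pool, at cost $L$;
- *free balls*, which are soft balls with any center, at cost $d\ln(e+V/d)$ for weight $d$.

**Lemma 5** *These features satisfy the hypothesis of Lemma 3 with $W=V$ and an absolute constant $A$.*

*Proof* Fix a set $Y$ of $n$ inputs. We count the two parts of a conjunction separately and multiply the counts.

There are at most $s=144V/L$ centered balls. By (5), their set of center-label pairs can be chosen in at most $e^{2V}(e+m/V)^s\le e^{146V}$ ways. Let $Y_1\subseteq Y$ be the set where their conjunction is 1, and suppose that it is not empty. For each ball, shrink the region where it outputs 1 as far as possible while keeping $Y_1$ in that region, boundary included. This leaves the conjunction unchanged on $Y$.

Each new radius is the largest or the smallest distance from the center to $Y_1$. Collect one extremal point for each ball. Taking the largest or smallest distance to this collection recovers all the radii, which is the border-point code of Marchand and Shawe-Taylor (2002). By (5), there are at most $e^V(e+n/V)^{144V}$ collections. The empty collection codes $Y_1=\emptyset$.

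If $h$ is a free ball of weight $d$, then $h^y$ is extended by a soft ball of weight at most $9d$, because $(1+\gamma/2)(1+\gamma/3)\le1+\gamma$. Apply Lemma 4 to that ball with a maximal sequence. An extension on $Y$ is then a constant, or is determined by a seed and a multiset of at most $Cd$ of the $2n$ possible examples. This leaves at most $(e+n/d)^{Cd}$ choices.

The weights of the free balls sum to at most $144V$, so there are at most $2^{144V}$ lists of weights. For each list, the number of choices is at most

$$\prod_j(e+n/d_j)^{Cd_j}\le\prod_j\big[(e+V/d_j)(e+n/V)\big]^{Cd_j}\le\big[e\,(e+n/V)\big]^{144CV}.\qquad\square$$

## 5 Learning by bound minimization in polynomial time

It remains to specify the candidates. At each step on a block $T$, the list contains, in this order:

1. the two constants, as free balls of weight 1;
2. all free balls produced by $\lceil16L^2m^3e^L\rceil$ independent *trials*;
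3. the centered balls, ordered by the index of the center, with either label and with radius $-1$ or a distance from the center to an input of $T$.

A trial draws $d$ uniformly from $\{1,\dots,L\}$ and draws a uniform seed of Lemma 4 for the inputs of $T$. It starts from the empty multiset and adds up to $6464\,d$ examples, recording every ball computed on the way. For each addition, a fair coin chooses one of two moves:

- draw a negative example that the current ball does not cover, with probability proportional to $u_i$;
- draw uniformly a positive example that the current ball does not fit.

The trial ends if the chosen move is impossible. Patel and Vempala (2026) also guess a few negative examples that belong to one facet, in their algorithm for polyhedra.

**Theorem 2** *Let $\mathcal X$ be a Hilbert space. With the candidates above, SCM-7 runs in time polynomial in $m$, given the pairwise distances and unit-cost real arithmetic. Its output $(\hat f,\hat V)$ has the following properties.*

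(a) *For every $D$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$R(\hat f)\le C\,\frac{\hat V+\ln(1/\delta)}m.$$

(b) *For every $S$, with probability at least $1-e^{-m}$ over the coins,*
$$\hat V\le C\Big(1+\min_f\,\big[r_S(f)+\Phi(f)\big]\Big),$$
*where the minimum is over all machines on $S$.*

*In an arbitrary metric space, the deterministic version that uses only centered balls satisfies* (a). *It also satisfies* (b) *for conjunctions of $k\le m$ hard balls centered in $S$, with $k\ln(em/k)$ in place of $\Phi$.*

*Proof* The running time is counted in Sect. 7.2.

(a) Call an index used if a centered ball with that index is taken. Each such ball costs $L$, so at most $9V$ indices are used, by Lemma 2(i). The trials do not look at the pool, and the algorithm takes the first acceptable item. Deleting unused indices therefore changes nothing. By Lemmas 2, 3 and 5, the rule with budget $V$ is $(CV,9V)$-stable. Apply Theorem 1 to each budget, with $\delta/(2V)$ in place of $\delta$.

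(b) We may assume that $m$ exceeds an absolute constant. Let $f$ attain the minimum, and put $M=1+r_S(f)+\Phi(f)$ and $\kappa=20000$. Let $\beta\geq1$ be a constant with $4+\ln(1+2\beta)\le\beta/\kappa$. Let $V$ be the power of two in $[\beta M,2\beta M)$. If $V>m$, there is nothing to prove. Otherwise, it suffices to show that the seven runs with budget $V$ succeed.

Put $c_j=\min\{L,\,d_j\ln(e+V/d_j)\}$, and let $J$ attain the minimum in (1). Since $|J|\le V$, we have $|J|L\le4|J|\ln(em/|J|)$. The weights outside $J$ have a sum $d_\Sigma\le M$, and

$$e+V/d_j\le(ed_\Sigma/d_j)(1+V/d_\Sigma).$$

Therefore

$$r_S(f)+\sum_jc_j\le4M+M\ln(1+V/M)\le V/\kappa.$$

By Lemma 2(iii), at every step either a slack is acceptable or some ball $h_j$ of $f$ satisfies

$$\omega\stackrel{\rm def}{=}\frac{\mathrm{gain}(h_j)}U\ge\frac{\kappa\,(c_j+\mathrm{pen}(h_j))}V.\tag{6}$$

Suppose first that $c_j\ge L/\kappa$. Some centered candidate extends $h_j$ on the inputs of $T$. Its price is at most $\kappa c_j+\mathrm{pen}(h_j)$, so it is acceptable.

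Suppose next that $c_j<L/\kappa$. Then $c_j=d_j\ln(e+V/d_j)$ and $d_j\le L$. If a constant extends $h_j$ on the inputs of $T$, it is acceptable, because its cost $\ln(e+V)$ is at most $c_j$. Otherwise, a trial draws $d=d_j$ and the seed provided by Lemma 4 with probability at least $1/(8L^2m^2)$. Condition on this event.

Call the current ball *good* if its gain is at least $\omega U/2$ and its penalty is at most $2\,\mathrm{pen}(h_j)$. Its cost is at most $7056\,c_j$, so a good ball is acceptable by (6).

If the gain is too small, the next move draws a negative example covered by $h_j$ with probability at least $\omega/4$. If the penalty is too large, it draws a positive example fitted by $h_j$ with probability at least $1/4$. By Lemma 4, at most $6464\,d_j$ consecutive moves of these kinds lead to a good ball. Since $\omega\ge d_j/V$, the trial finds a good ball with probability at least

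$$\big(d_j/(4V)\big)^{6464\,d_j}\ge e^{-3\cdot6464\,c_j}\ge e^{-L}.$$

A step therefore fails with probability at most $e^{-2m}$. Each run has at most $9VL+1\le28m$ steps, and the union bound proves (b).

In a metric space, take $J=\{1,\dots,k\}$ and $c_j=L$. Only the first case occurs, and the count of centered balls in Lemma 5 uses no Euclidean structure. □

## 6 A matching lower bound

**Theorem 3** *Let $\mathcal X=\ell_2$, $1\le k\le m$, $0\le r\le m$ and $\gamma_1,\dots,\gamma_k\in(0,1/20]$. Let $\Phi$ be given by* (1). *For every learning algorithm, possibly randomized, there is a finitely supported distribution under which both of the following hold together with probability at least $1/10$:*

(i) *some machine $f$ on $S$, whose margins form a sublist of $\gamma_1,\dots,\gamma_k$, has $r_S(f)\le r$;*

(ii) *the output of the algorithm has risk at least $c\,(r+\Phi)/m$.*

The proof needs many points that few balls can shatter with a margin. The possible centers must also be few, because they have to occur in the training set.

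An *$(\alpha,b)$-system* is a pair of finite sets $\mathcal U,\mathcal C$ of unit vectors with nonnegative coordinates that has two properties.

- Every product $\langle o,x\rangle$ with $o\in\mathcal C$ and $x\in\mathcal U$ either equals $\alpha$ or is at most $\alpha/3$. In the first case we say that $o$ *hits* $x$.
- Every subset of $\mathcal U$ is exactly the set hit by some $b$ members of $\mathcal C$, with repetitions allowed.

The following lemma is proved in Appendix A.

**Lemma 6** *There is $c_1\in(0,1]$ such that, for every real $\tau\ge1$, some $(8^{-1/2},b)$-system has $b\le16^{\tau-1}$, $|\mathcal C|\le16^\tau$ and $|\mathcal U|\ge c_1b\tau$.*

*Proof of Theorem 3* If $r\ge\Phi$, give one point mass $r/(25m)$ and a fair random label. Give the remaining mass to a positive point. Every classifier has risk at least $r/(50m)$. The empty machine satisfies (i) with probability at least $24/25$. It thus remains to prove the theorem for $r=0$.

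*Step 1: unseen points.* Give each of $n\le m$ points mass $1/(2m)$, and choose their labels uniformly at random before sampling. Put the remaining mass on other points with fixed labels. Each of the $n$ points is absent from $S$ with probability at least $1/2$, so the algorithm misclassifies at least $n/4$ of them on average. With probability at least $1/7$, it misclassifies at least $n/8$ of them and has risk at least $n/(16m)$.

It suffices to arrange that $n\ge c\Phi$ and that, for each labeling, (i) fails with probability at most $1/25$. Since $1/7-1/25>1/10$, averaging then gives one labeling as required.

If $m<256k$, then $\Phi\le7k$. Take $n=k$ distinct points, put the remaining mass on a positive point, and cover each negative training input by a ball of radius zero.

From now on, assume $\xi=\sqrt{m/k}\ge16$, and put $\Lambda=\log_{16}\xi\geq 1$.

*Step 2: grouping the margins.* Call the $\lceil k/2\rceil$ smallest margins *main* and the others *spare*. Let $k_i$ be the number of main margins with $400\cdot2^i\le\gamma_j^{-2}<800\cdot2^i$. For the nonempty groups, put

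$$\tau_i=1+\log_{16}k_i,\qquad G=\sum_ik_i\min\{2^i\tau_i,\Lambda\}.$$

Then $k/2\le G\le k\Lambda$. We claim that $\Phi\le CG$.

Pair each spare margin with a distinct main margin, and put it in $J$ exactly when its partner is in $J$. This at most doubles the first term of (1). By monotonicity, it changes the second term from $\Psi$ to at most $2\Psi+2d_\Sigma\ln2\le4\Psi$. So it suffices to bound (1) for the main margins.

Let $J$ consist of the groups with $2^i\tau_i>\Lambda$. Then

$$|J|\ln(em/|J|)\le|J|\ln(em/k)+k\le7|J|\Lambda+k\le9G.$$

Let $M=\sum2^ik_i$, summed over the other groups, so that $M\le G$. These groups contribute at most $800\sum2^ik_i\ln(eM/2^i)$. If $k_i^2\ge M/2^i$, the logarithm is at most $6\tau_i$, and such terms sum to at most $6G$. The remaining terms sum to at most

$$\sum_{i:\,2^i\le M}\sqrt{2^iM}\,\ln(eM/2^i)\le CM.$$

This proves the claim.

*Step 3: one system for each group.* For group $i$, put $\tau=\min\{\tau_i,\Lambda\}$ and $B=\min\{2^i,\lfloor\Lambda/\tau\rfloor\}$. Then

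$$\tfrac12\min\{2^i\tau_i,\Lambda\}\le B\tau\le\Lambda.$$

Take the system of Lemma 6 for this $\tau$. It has $b\le k_i$. Place $B$ copies of its points on disjoint coordinates, and use as centers all vectors $B^{-1/2}(o_1,\dots,o_B)$ with each $o_l$ in the original center set. This is an $(\alpha_i,b)$-system with $\alpha_i=(8B)^{-1/2}$.

Now take the union of $\lfloor k_i/b\rfloor$ copies of this system on disjoint coordinates. We obtain an $(\alpha_i,k_i)$-system with at least $c_1k_iB\tau/2$ points and at most $k_i\xi$ centers.

Place the systems of different groups on disjoint coordinates. Together they have at most $k\xi$ centers and at least $c_1G/4$ points. Keep $n=\lceil c_1G/4\rceil$ of the points, so that $c\Phi\le n\le2k\Lambda\le m$. Translate each kept point by the same unit vector, orthogonal to all the systems.

Use the translated points in Step 1. Spread the remaining mass, which is at least $1/2$, uniformly over the centers, and label the centers $0$.

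*Step 4: the machine.* For a center $o$ of group $i$, consider the ball with label $0$, squared radius $3-2\alpha_i$, and any margin $\gamma$ of that group. It contains every center, since the squared distance between centers is at most 2. It also contains the translated points that $o$ hits.

Every other translated point has squared distance at least $3-2\alpha_i/3$ from $o$. Since $\gamma\le\alpha_i/7$,

$$(1+\gamma)^2(3-2\alpha_i)\le3-2\alpha_i+9\alpha_i/7<3-2\alpha_i/3,$$

so these points are outside the ball.

Given the labeling, fix $k_i$ centers in each group that hit exactly its negative points. Include the balls of those centers that occur in $S$. Call a negative translated point an *orphan* if none of these balls covers it.

A given center is absent from $S$ with probability at most $e^{-m/(2k\xi)}=e^{-\xi/2}$. The expected number of orphans is thus at most $2k\Lambda e^{-\xi/2}\le k/50$. With probability at least $24/25$, there are at most $\lfloor k/2\rfloor$ of them. Cover those that occur in $S$ by balls of radius zero with the spare margins.

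Finally, if $S$ contains a center but no main ball was included, add a main ball of label $0$ and radius $\sqrt2$ at that center. It covers all the centers. Every translated point is outside it, because $2(21/20)^2<3-2/\sqrt8$. The resulting machine has $r_S(f)=0$. □

## 7 Analysis and discussion

### 7.1 The margin-sparsity trade-off

When all $k$ margins equal $\gamma$, either $J$ or its complement contains at least half the balls. Hence

$$\Phi\asymp k\cdot\min\{\ln(em/k),\ \gamma^{-2}\ln(ek)\}.$$

For $\gamma\le1/20$ and unrestricted dimension, Theorems 2 and 3 therefore say exactly when a margin helps in the worst case. It gains more than a constant factor if and only if $\gamma^{-2}\ln(ek)$ is of smaller order than $\ln(em/k)$. For fixed $k$ and $\gamma$, it removes the whole factor $\ln m$. For $k=\sqrt m$, even a margin of $1/20$ gains only a constant.

With unequal margins, the mixed code can beat both pure codes. Take $k=\lceil\ln m\rceil$ balls, one with margin $1/m$ and the rest with margin $1/20$. Then $\Phi=O(\ln m\,\ln\ln m)$. Paying for every center costs order $\ln^2m$, and paying for every margin costs at least $m^2$.

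### 7.2 Time complexity

There are $O(\ln m)$ budgets and seven runs for each. A run has $O(m)$ steps, since $VL\le3m$. A step examines $O(m^2)$ centered balls and makes $O(m^4\ln^2m)$ trials with $O(\ln m)$ additions each.

The center of a free ball is an affine combination of $O(\ln m)$ training inputs. All outputs can thus be computed from pairwise distances in polynomial time. The algorithm does not need to be given $k$, the margins or $\delta$.

## 8 Conclusion and future work

For Euclidean balls with margins at most $1/20$ in unrestricted dimension, the optimal criterion is $r_S+\Phi$, up to a constant factor. A polynomial-time algorithm achieves the risk associated with its minimum and certifies this risk from the training set.

Three limitations remain. The constants are large, and we make no claim that the bound is numerically competitive on small data sets. The output is a vote, so it is less interpretable than a single conjunction. The error count charges a positive example once for each ball that fails on it, so Theorem 2 is not a fully agnostic guarantee.

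It would be interesting to find the optimal function for margins above $1/20$ and for fixed dimension, and to extend the algorithm to decision lists.

## Appendix A: Proof of Lemma 6

Without a margin, unions of $b$ sets from a class of bounded VC dimension can shatter order $b\ln b$ points (Eisenstat and Angluin 2007; Csikós et al. 2019). To keep a constant margin with few centers, we use norm-trace curves (Geil 2003).

For an integer $s\ge3$, put

$$q=8^s,\qquad\nu=(q-1)/7,\qquad t=3s\,\nu(\nu+1)/2,\qquad\Delta=2^t=q^{\nu(\nu+1)/2}.$$

Let $\mathrm{Tr}(Y)=Y+Y^8+\dots+Y^{q/8}$ be the trace from $\mathbb F_q$ to $\mathbb F_8$.

*The curves.* The polynomial $X^\nu+\mathrm{Tr}(Y)$ has degree $\nu$ and is absolutely irreducible. To see this, give $X$ and $Y$ the coprime weights $q/8$ and $\nu$. The part of highest weight is $X^\nu+Y^{q/8}$. Distinct monomials of weight below $\nu q/8$ have distinct weights. The highest parts of two proper factors would therefore be monomials, and so would their product. This is a contradiction.

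By an affine change of variables, the polynomials

$$(X+\lambda_1)^\nu+\mathrm{Tr}(\lambda_2Y+\lambda_3X),\qquad\lambda_1,\lambda_2,\lambda_3\in\mathbb F_q,\quad\lambda_2\ne0,$$

are also absolutely irreducible. No two are proportional, since $X^\nu$ has coefficient 1 and the coefficients of $X^{\nu-1}$, $Y$ and $X$ determine the parameters. Each has exactly $q^2/8$ zeros in $\mathbb F_q^2$, because $\nu$-th powers lie in $\mathbb F_8$ and the trace takes each value $q/8$ times.

Since $t\le q^2(q-1)$, we can choose $t$ of these polynomials. Call them $F_1,\dots,F_t$, with zero sets $Z_1,\dots,Z_t$.

*The hypergraph.* Let $\mathcal P$ be the space of polynomials in $\mathbb F_q[X,Y]$ of degree less than $2\nu$. It has dimension $\nu(2\nu+1)$. Let $H_i\subset\mathcal P$ consist of the multiples of $F_i$, so that $|H_i|=\Delta$.

The vertices are the pairs $(i,P+H_i)$. Each $P\in\mathcal P$ defines an edge with the $t$ vertices $(i,P+H_i)$. Every vertex lies in $\Delta$ edges. Two edges share at most one vertex, because $F_iF_j$ has degree $2\nu$. There are fewer than $\Delta^4$ edges, and the number of vertices is $n=t|\mathcal P|/\Delta\le t\Delta^3$.

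*The vectors.* Take orthonormal vectors $e_{z,a}$ indexed by $\mathbb F_q^2\times\mathbb F_q$, and define the unit vectors

$$o_P=\frac1q\sum_{z\in\mathbb F_q^2}e_{z,P(z)},\qquad x_{(i,P+H_i)}=\frac{\sqrt8}q\sum_{z\in Z_i}e_{z,P(z)}.$$

An edge and one of its vertices have inner product $8^{-1/2}$. If $F_i$ does not divide $P-P'$, Bézout's theorem shows that $P$ and $P'$ agree on at most $2\nu^2<q^2/24$ points of $Z_i$. So all other inner products between edges and vertices are at most $8^{-1/2}/3$.

*Shattering.* Choose a uniformly random set $A$ of vertices. Select each edge contained in $A$ independently with probability $1/2$. Let $N$ be the number of selected edges and $E$ their union.

An edge is selected with probability $1/(2\Delta)$. Two edges with a common vertex are both selected with probability $1/(2\Delta^2)$. By Bonferroni's inequality, each vertex lies in $E$ with probability at least $1/4$. Also $\mathbf E N=n/(2t)$.

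The variable $|E|-tN/4$ thus has mean at least $n/8$ and is at most $n$. With probability at least $1/15$, it is at least $n/16$. In that case $A$ contains a union of at most $b=4n/t$ edges that has at least $n/16$ vertices.

Any fixed union of that size lies in $A$ with probability at most $2^{-n/16}$. So there are at least $2^{n/16}/15\ge2^{n/20}$ distinct unions of at most $b$ edges. Since $(200e)^{n/200}<2^{n/20}$, Sauer's lemma shows that these unions shatter more than $n/200=bt/800$ vertices.

Let $\mathcal U$ consist of the vectors of these vertices. Let $\mathcal C$ consist of the $o_P$ and one new basis vector, which hits nothing. This is an $(8^{-1/2},b)$-system with

$$b\le4\cdot8^t\le16^{t-1},\qquad|\mathcal C|\le16^t,\qquad|\mathcal U|\ge bt/800.$$

Consecutive values of $t$ differ by a factor of less than 100. Given $\tau$, use the largest $t\le\tau$. If there is none, then $\tau$ is bounded by an absolute constant. In that case, with orthonormal $e_1,e_2$, take $b=1$, $\mathcal U=\{e_1\}$ and $\mathcal C=\{(e_1+\sqrt7e_2)/\sqrt8,\ e_2\}$. □

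## References

Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., & Zhivotovskiy, N. (2024). Majority-of-three: the simplest optimal learner? In *COLT*.

Attias, I., & Kontorovich, A. (2024). Fat-shattering dimension of $k$-fold aggregations. *Journal of Machine Learning Research*, *25*. arXiv:2110.04763.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, *36*, 929–965.

Bousquet, O., Hanneke, S., Moran, S., & Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In *COLT*.

Csikós, M., Mustafa, N. H., & Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, *20*.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, *82*, 247–261.

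Eisenstat, D., & Angluin, D. (2007). The VC dimension of $k$-fold union. *Information Processing Letters*, *101*, 181–184.

Geil, O. (2003). On codes from norm-trace curves. *Finite Fields and Their Applications*, *9*, 351–371.

Gottlieb, L.-A., Kaufman, E., Kontorovich, A., & Nivasch, G. (2018). Learning convex polyhedra with margin. arXiv:1805.09719.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, *17*.

Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, *36*, 177–221.

Høgsgaard, M. M., Larsen, K. G., & Mathiasen, M. E. (2024). The many faces of optimal weak-to-strong learning. In *NeurIPS*.

Larsen, K. G., & Ritzert, M. (2022). Optimal weak to strong learning. In *NeurIPS*.

Laviolette, F., Marchand, M., Shah, M., & Shanian, S. (2010). Learning the set covering machine by bound minimization and margin-sparsity trade-off. *Machine Learning*, *78*, 175–201.

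Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

Littlestone, N. (1989). From on-line to batch learning. In *COLT*.

Marchand, M., & Shawe-Taylor, J. (2002). The set covering machine. *Journal of Machine Learning Research*, *3*, 723–746.

Patel, S., & Vempala, S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Rawal, D., & Zhivotovskiy, N. (2026). Majority-of-three is optimal. Preprint.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, *26*, 1651–1686.

Shalev-Shwartz, S., & Ben-David, S. (2014). *Understanding machine learning*. Cambridge University Press.

Young, N. E. (1995). Randomized rounding without solving the linear program. In *SODA*.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, *2*, 527–550.
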